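# THE SMALLEST PENALTY IN UNIVERSAL MODEL SELECTION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. For any exchangeable sample, the progressive mixture estimator matches the mean Kullback risk of the best of $M$ densities up to $(\log M)/N$. This penalty is a code length, and its proof makes no use of independence. We ask what independence is worth, and we compute the best possible penalty up to $o(1/N)$ when $M\to\infty$ and $\log M=o(N)$.

For exchangeable samples it is $(\log M-1)/N$, and any valid family of penalties obeys Kraft's inequality up to the sharp factor $e$. For independent samples it is $(\log M-\log\log M-1+\log 2)/N$, whether or not the true distribution is one of the models. Independence thus allows Kraft's inequality to be violated by an unbounded factor. The progressive mixture estimator misses this gain.

*Key words and phrases.* Model Selection Aggregation, Progressive Mixtures, Kraft's Inequality, Exchangeability, Mean Kullback Risk.

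## 1. Introduction

Catoni [4] turned a universal code into a statistical estimator. His progressive mixture predicts the $N$th observation from the previous ones as well as any model $j$ of a given family, up to the penalty $\frac1N\log\frac1{\pi(j)}$, where $\pi$ is a probability distribution. The averaging device goes back to Barron [3], and was developed independently by Yang and Barron [16].

Two features of this theorem come from its proof. First, the penalties satisfy Kraft's inequality. A code cannot avoid this constraint, but an estimator, which is judged on one observation only, conceivably could. Second, the bound is the same for product distributions as for exchangeable ones [4, Remark 2.3]. We show that these features are linked: Kraft's inequality is essentially necessary under exchangeability, and is no longer necessary under independence.

For $M$ arbitrary densities, $(\log M)/N$ has to our knowledge remained the best bound on the mean risk, even when the true distribution is one of the models. See for instance inequality (3) of Compton, Lugosi, Mourtada, Qian and Zhivotovskiy [5], who settle the corresponding problem for deviations. The known lower bounds, such as those of Lecué [11] and Audibert [1], establish optimality up to a multiplicative constant. We identify the leading constant, the second order term and the constant term.

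The extremal families consist of models whose likelihood ratio grows at a constant speed until one observation refutes them. They give the lower bounds in section 3. For the upper bounds we pass to a Bayesian problem, as Fogel and Feder [8] do for batch learning. We then study the gap in Catoni's inequality, one part of which is the dual total correlation of the sample (see Austin [2]). The main new tool is the inequality of section 5: when the posterior distribution has a small entropy, two conditionally independent observations must carry information about each other. It rests on the positivity of a covariance kernel, which fails for finite exchangeable sequences.

## 2. Attainable penalties for the Kullback risk

Let $q_1,\dots,q_M$ be probability densities on a measurable space $\mathcal X$, and let $P_N$ be the distribution of $X_1^N=(X_1,\dots,X_N)$. We write $\mathcal K$ for the Kullback divergence, $H$ for entropy, $I$ for mutual information, and $\nu[f]$ for $\int f\,d\nu$. The risk of an estimator $Q(\cdot\mid X_1^{N-1})$ is

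$$R(P_N,Q)=E\,\mathcal K\big(P_N(X_N\in\cdot\mid X_1^{N-1}),\,Q(\cdot\mid X_1^{N-1})\big).$$

This is the setting of [4] after conditioning on the training part of the sample. The number $N-K+1$ there is our $N$.

We call the penalties $(c_1,\dots,c_M)$ *attainable* over a class of sample distributions if, for every $\mathcal X$ and every family $(q_j)$, some estimator satisfies

$$R(P_N,Q)\le\min_j\Big\{R(P_N,q_j)+\frac{c_j}N\Big\}$$

for all $P_N$ in the class. Equivalently, $N\,E\log\big(q_j(X_N)/Q(X_N\mid X_1^{N-1})\big)\le c_j$ whenever $R(P_N,q_j)<\infty$.

We consider the infimum of the attainable constant penalties $c_j=c$ over three classes:

- $V_{\rm ex}$ for all exchangeable distributions;
- $V_{\rm ind}$ for all product distributions $P^{\otimes N}$;
- $V_{\rm true}$ for the $M$ distributions $q_j^{\otimes N}$.

Theorem 2.1 of [4] gives $V_{\rm true}\le V_{\rm ind}\le V_{\rm ex}\le\log M$.

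**Theorem 2.1.** *When $M\to\infty$ and $(\log M)/N\to0$,*

$$V_{\rm ex}=\log M-1+o(1),$$

*whereas $V_{\rm ind}$ and $V_{\rm true}$ are both equal to*

$$\log M-\log\log M-1+\log2+o(1).$$

**Theorem 2.2.** *For any $M$ and $N$, penalties that are attainable over the exchangeable distributions satisfy $\sum_je^{-c_j}\le e$.*

*Remark 2.1.* By theorem 2.1, the constant $e$ cannot be lowered. For independent samples the same sum can be as large as $(\frac e2-o(1))\log M$.

*Remark 2.2.* At this precision, allowing $P$ to lie outside the family costs nothing, whereas giving up independence costs $\log(\frac12\log M)$.

*Remark 2.3.* Some restriction on $M$ is needed, as Shamir's construction [15] shows. Take the uniform distributions on the graphs of the $M=q^N$ polynomials of degree less than $N$ over $\mathbb F_q$. Under the uniform prior, the value at a new abscissa is uniform given $N-1$ observations. Hence $V_{\rm true}\ge(1-N/q)\log M$, which is $\log M-o(1)$ when $q\to\infty$ with $N$ fixed.

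From now on we put
$$k=\log M,\qquad \varepsilon=k/N.$$
Limits are taken as $k\to\infty$ and $\varepsilon\to0$.

## 3. Models that can be refuted: the lower bounds

Let $\mu$ be a product distribution on $\mathcal X=\{0,1\}^M$, and let $q_j=\mu(\cdot\mid x_j=0)$. We say that model $j$ *survives* a sample if all the observations have their $j$th coordinate equal to $0$.

*Proof of theorem 2.2.* Put $\pi_j=e^{-c_j}$ and $z_j=\pi_1+\dots+\pi_j$. Choose $\mu$ so that $\mu(x_j=0)^N=\pi_j/z_j$. Draw the sample from $\mu^{\otimes N}$, and let $m$ be the largest surviving index (model $1$ always survives). Then

$$\mathbb P(m=j)=\frac{\pi_j}{z_j}\prod_{i>j}\frac{z_{i-1}}{z_i}=\frac{\pi_j}{z_M}.$$

Given $m=j$ the sample is exchangeable, so the assumed bound applies to it, with model $j$. We average this bound over $j$. Since $X_N$ is independent of the past and has distribution $\mu$,

$$E\,c_m\ge N\,E\log\frac{q_m(X_N)}{Q(X_N\mid X_1^{N-1})}\ge N\,E\log\frac{q_m(X_N)}{\mu(X_N)}=E\log z_m+E\,c_m.$$

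Therefore
$$0\ge E\log z_m\ge\frac1{z_M}\int_0^{z_M}\log t\,dt=\log z_M-1.\qquad\square$$

In particular $V_{\rm ex}\ge k-1$.

Now take $\mu(x_j=0)=\theta=e^{-\alpha}$ for every $j$. Draw $m$ uniformly, and then the sample from $q_m^{\otimes N}$. After $n$ observations the posterior is uniform on the $r_n$ survivors, and $r_n-1$ is binomial with parameters $(M-1,\theta^n)$. Hence

$$E\frac1{r_n}\le\frac1{M\theta^n},\qquad E\frac1{r_n^2}\le E\frac2{r_n(r_n+1)}\le\frac2{(M\theta^n)^2}.\tag{1}$$

The Bayes risk is $\alpha-E\,\mathcal K(p,\mu)$, where $p$ is the average of the $r=r_{N-1}$ surviving models. Under $\mu$, the ratio $p/\mu$ is a binomial $(r,\theta)$ variable divided by its mean. For $t\ge-1$ we have $(1+t)\log(1+t)\le t+\frac{t^2}2-\frac{t^3}6+\frac{t^4}3$. The moments of the binomial distribution then give, for $\theta\ge1/e$,

$$\mathcal K(p,\mu)\le(1-\theta)\Big(\frac1{2r\theta}+\frac C{r^2}\Big),$$

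with $C$ an absolute constant. Choose $\theta$ so that $M\theta^N=k/2$. Then $N(1-\theta)\le N\alpha=k-\log(k/2)$, and (1) yields the following bound.

**Proposition 3.1.** *For $2\le k\le N$, we have $V_{\rm true}\ge k-\log(k/2)-1-O(1/k)$.*

*Remark 3.1.* No sharper analysis of the progressive mixture can reach this value. Take $M\theta^N=1$, let $q_1$ be the true distribution, and put $\tau=\frac1N\sum_{n<N}1/r_n$. The progressive mixture with uniform prior gives mass $\theta+(1-\theta)\tau$ to the support of $q_1$. Its risk is thus at least $\alpha-\frac{1-\theta}\theta E\tau$. By (1), $N\,E\tau\le\theta/(1-\theta)$, so this risk is at least $(\log M-1)/N$.

## 4. Reduction to an entropy inequality

Consider a joint distribution of an index $m\in\{1,\dots,M\}$ and a sample $X_1^N$ on a finite alphabet. We call it *exchangeable* if the sample is exchangeable given $m$. We call it *independent* if there is a random distribution $P$ such that, given $(m,P)$, the sample has distribution $P^{\otimes N}$.

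**Lemma 4.1.** *$V_{\rm ex}$ (respectively $V_{\rm ind}$) is at most the supremum of*
$$N\big(H(X_N\mid X_1^{N-1})-H(X_1\mid m)\big)$$
*over the exchangeable (respectively independent) joint distributions.*

*Proof.* Let $\bar q=\frac1M\sum_jq_j$ and $\delta>0$. The map $x\mapsto v(x)=(\lfloor q_j(x)/(\delta\bar q(x))\rfloor)_j$ cuts $\mathcal X$ into finitely many cells. Cells of $\bar q$-mass zero are not visited when some model has a finite risk.

On the other cells, define models $\tilde q_j(v)$ proportional to $\delta(v_j+1)\bar q(v)$. The normalising constants are at most $1+\delta$. An estimator $\tilde Q$ on the cells lifts to $Q(x)=\bar q(x)\tilde Q(v(x))/\bar q(v(x))$, and $q_j/Q\le(1+\delta)\tilde q_j/\tilde Q$. So it is enough to treat positive models on a finite alphabet.

There, restrict $Q$ to the compact convex set of kernels bounded below by $\delta/|\mathcal X|$. The quantity $E\log(q_m(X_N)/Q(X_N\mid X_1^{N-1}))$ is continuous and convex in $Q$, and affine in a finitely supported prior on the pairs $(m,P_N)$. By the minimax theorem [7], we may choose $Q$ knowing the prior.

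We take the Bayesian predictive distribution, mixed with weight $\delta$ with the uniform one. Since $E\log q_m(X_N)\le-H(X_1\mid m)$, the lemma follows as $\delta\to0$. □

We now fix an exchangeable joint distribution and discard the indices of probability zero. By continuity we may assume that all samples have positive probability given $m$. Indeed, replacing each observation independently by a uniform letter with a small probability preserves both classes of joint distributions.

Let $\mathcal F_n=\sigma(X_1^n)$ and $w_n(j)=\mathbb P(m=j\mid\mathcal F_n)$. Let $p_n$ be the distribution of $X_{n+1}$ given $\mathcal F_n$, and $p_{n,j}$ its distribution given $\mathcal F_n$ and $m=j$. Put

$$h_n=H(X_{n+1}\mid\mathcal F_n)-H(X_1\mid m),\qquad 0\le n<N.$$

By exchangeability, $h_{n'}-h_n=E\,\mathcal K(p_n,p_{n'})\ge0$ for $n'\le n$. In particular $h_n-h_{n+1}=I(X_{n+1};X_{n+2}\mid\mathcal F_n)$. Subadditivity of entropy gives

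$$H(m\mid\mathcal F_n)=H(m)-H(X_1^n)+H(X_1^n\mid m)\le k-\sum_{i<n}h_i.\tag{2}$$

We introduce the two nonnegative numbers

$$s=k-\sum_{i<N}h_i,\qquad \Delta=\sum_{i<N}(h_i-h_{N-1})=\sum_{n=0}^{N-2}(n+1)(h_n-h_{n+1}).\tag{3}$$

The quantity in lemma 4.1 is $Nh_{N-1}=k-D$, where $D=s+\Delta$. We must therefore show that $D\ge1-o(1)$ in general, and that $D\ge1+\log(k/2)-o(1)$ in the independent case.

Both proofs freeze the predictive distributions after a short initial segment. For $0<\eta<1/2$, put

$$n_0=\lfloor\eta N\rfloor,\quad \mu=p_{n_0},\quad \nu_j=p_{n_0,j},\quad \pi_j=w_{n_0}(j),\quad \xi_j=\log(\nu_j/\mu).$$

For $n_0\le n\le N$, put

$$S_n(j)=\sum_{i=n_0+1}^n\xi_j(X_i),\qquad\Lambda_n=\sum_{i=n_0+1}^n\log\frac{p_{i-1}(X_i)}{\mu(X_i)},\qquad u_n(j)=\pi_je^{S_n(j)-\Lambda_n}.$$

Given $\mathcal F_{n_0}$, the ratio $u_n(j)/\pi_j$ is the density of $\nu_j^{\otimes(n-n_0)}$ with respect to the distribution of $X_{n_0+1}^n$. Thus, for $A\in\mathcal F_n$,

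$$E\big(u_n(j)\mathbf 1_A\mid\mathcal F_{n_0}\big)=\pi_j\,\nu_j^{\otimes(n-n_0)}(A),\qquad E\sum_ju_n(j)=1.\tag{4}$$

**Lemma 4.2.** *Let $\sigma=(D+1)/\eta$ and $S=S_N(m)$. Then:*

(a) *$E\,\mathcal K(p_n,\mu)\le\sigma/N$ for $n_0\le n<N$, and $E|\Lambda_n|\le2\sigma$ for $n_0\le n\le N$;*

(b) *$E\log u_N(m)\ge-s$ and $E|S+\log\pi_m|\le3\sigma$;*

(c) *$E|S-k|\le\eta k+7\sigma$.*

*Proof.* (a) We have $h_{n_0}-h_n\le\Delta/(n_0+1)\le\sigma/N$, whence $E\Lambda_n\le\sigma$. The negative part of $\Lambda_n$ has mean at most $Ee^{-\Lambda_n}=1$, and $\sigma\ge2$.

(b) For $i>n_0$,
$$E\log\nu_m(X_i)=-H(X_{n_0+1}\mid\mathcal F_{n_0},m)\ge-H(X_1\mid m).$$
With (2), this gives
$$E\log u_N(m)\ge-H(m\mid\mathcal F_{n_0})+\sum_{n=n_0}^{N-1}h_n\ge-s.$$
Since $Eu_N(m)\le1$, we get $E|\log u_N(m)|\le s+2\le\sigma$. We conclude with (a).

(c) Since $E(M\pi_m)^{-1}\le1$, part (b) gives $E(S-k)_+\le3\sigma+1$. On the other hand,
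$$ES\ge(N-n_0)h_{n_0}\ge(N-n_0)h_{N-1}\ge(1-\eta)k-D.$$
It remains to write $E|S-k|=2E(S-k)_++k-ES$. □

## 5. The information shared by two independent observations

The notation of the next lemma is local to this section.

**Lemma 5.1.** *Let $m$ be a random index with finitely many values and distribution $w$. Let $P$ be a random distribution on a finite set, and let $(X,X')$ have distribution $P\otimes P$ given $(m,P)$. Put $p=EP$, assumed positive, and $p_j=E(P\mid m=j)$. Let $\beta>0$, and let $G$ be a set of indices $j$ with $w_j>0$ and*
$$p\big[(1-p_j/p)_+^2\big]\ge\beta.$$
*Then, for every $\lambda>0$,*

$$\frac\lambda{\beta^2}\,I(X;X')\ge\sum_{j\in G}w_j\Big(1+\log\frac{\lambda w_j}2\Big)-\frac1\lambda.$$

*Proof.* We first bound the information by a sum of squares, which depends on some free weights. We then choose these weights.

*A sum of squares.* Take $a_j\in[0,w_j]$ for $j\in G$. Coarsen $m$ at random: keep the value $j\in G$ with probability $a_j/w_j$, and replace $m$ by a new symbol $0$ in all other cases. Let $a_0$ be the probability of this symbol and $p_0$ the corresponding conditional mean of $P$ (take $p_0=p$ if $a_0=0$). Sums without a range run over $G\cup\{0\}$. Put

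$$\delta_j=\frac{p_j}p-1,\qquad\Gamma_a(x,x')=\sum a_j\delta_j(x)\delta_j(x'),\qquad\kappa(x)=\Gamma_a(x,x),\qquad g=\sqrt{1+\kappa/3}.$$

The density of $(X,X')$ with respect to $p\otimes p$ is $1+\Gamma$, where $\Gamma$ is the covariance kernel of $P/p$. The kernel $\Gamma-\Gamma_a$ is a mean conditional covariance, so it is positive semidefinite. So is $U=\Gamma_a/(g\otimes g)$. The variational formula for the Kullback divergence therefore gives

$$I(X;X')\ge(p\otimes p)\big[\Gamma U-(e^U-1-U)\big]\ge(p\otimes p)\big[\Gamma_aU-(e^U-1-U)\big].$$

By the Cauchy–Schwarz inequality, $g\otimes g\ge1+|\Gamma_a|/3$, that is, $(g\otimes g)(1-|U|/3)\ge1$. Hence
$$e^U-1-U\le\frac{U^2}{2(1-|U|/3)}\le\frac{\Gamma_aU}2.$$
With $d_j=p[\delta_j^2/g]$ and $t_j=a_jd_j$, we obtain

$$I(X;X')\ge\frac12\sum_{i,j}a_ia_j\,p[\delta_i\delta_j/g]^2\ge\frac12\sum t_j^2.\tag{5}$$

*Choice of the weights.* For $j\in G$, $d_j$ is a positive continuous function of $a$. This remains true at $a_0=0$, because $\delta_0$ is bounded. Brouwer's theorem provides weights such that
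$$a_j=w_j\min(1,2\beta/d_j),\qquad j\in G.$$
Then $t_j\le2\beta w_j$, with equality when $a_j<w_j$.

If $t_0>\beta$, the left hand side in the lemma is at least $\lambda/2$ by (5), and the result follows from $1+\log y\le y$. So we assume $t_0\le\beta$. Since $1-1/g\le\kappa/(6g)$,
$$p[1-1/g]\le\tfrac16\sum t_j\le\beta/2.$$

Let $\delta_j^\pm$ be the positive and negative parts of $\delta_j$, and note that $\delta_j^-\le1$. Put
$$e_j=p[(\delta_j^+)^2/g],\qquad l_j=p[(\delta_j^-)^2(1-1/g)]\le\beta/2.$$
For $j\in G$ we have $d_j\ge\beta+e_j-l_j\ge\beta/2$. We claim that

$$w_j\log\frac{t_j}{\beta w_j}\ge\frac{a_j(e_j-6l_j)}{3\beta},\qquad j\in G.\tag{6}$$

If $a_j=w_j$, apply the inequality $\log x\ge\min\{(x-1)/3,\,2(x-1)\}$, valid on $[\frac12,2]$, to $x=d_j/\beta$. If $a_j<w_j$, the left hand side is $w_j\log2$, and the right hand side is at most $t_j/(3\beta)=\frac23w_j$. This proves (6).

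*Summation.* Put $\kappa_\pm=\sum a_j(\delta_j^\pm)^2$. Since $\sum a_j\delta_j=0$, we can define $\rho=\sum a_j\delta_j^-=\sum a_j\delta_j^+$. At each point $\kappa_-\le\rho$, and the indices with $\delta_j<0$ have total weight at least $\rho$. By the Cauchy–Schwarz inequality,
$$\kappa_-^2\le\rho^2\le\kappa_+(1-\rho)\le\kappa_+(1-\kappa_-).$$
Thus $\kappa_+\ge\kappa\kappa_-$, and $\kappa_+/g\ge6\kappa_-(1-1/g)$. Integrating gives $\sum a_j(e_j-6l_j)\ge0$. As $a_0e_0\le t_0$, we deduce from (6) that

$$\sum_{j\in G}w_j\log\frac{t_j}{\beta w_j}\ge-\frac{t_0}{3\beta}.$$

Finally, we apply $y\ge1+\log y$ to $y=\frac{\lambda w_j}2\big(\frac{t_j}{\beta w_j}\big)^2$ in (5), which gives

$$\frac\lambda{\beta^2}I(X;X')\ge\sum_{j\in G}w_j\Big(1+\log\frac{\lambda w_j}2\Big)-\frac{2t_0}{3\beta}+\frac{\lambda t_0^2}{2\beta^2}.$$

The last two terms add up to at least $-2/(9\lambda)$. □

## 6. The upper bound for independent samples

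We return to the notation of section 4, with an independent joint distribution. We may assume that $D\le1+\log k$, since otherwise there is nothing to prove. We take $\eta=(\log k)^{-2}$, so that $\sigma=O(\log^3k)=o(\eta\sqrt k)$.

We first show that such a small gap forces the true model to resemble those of section 3: it nearly vanishes on a set of predictive mass about $\varepsilon$. Put
$$\beta_{n,j}=p_n\big[(1-p_{n,j}/p_n)_+^2\big].$$

**Lemma 6.1.** *For any fixed $\gamma\in(0,1)$, uniformly in $n_0\le n<N$,*
$$\mathbb P\big(\beta_{n,m}<(1-\gamma)\varepsilon\big)=O(\eta).$$

*Proof.* Write $\xi=\xi_m$ and $Y_i=\xi(X_i)-\varepsilon$ for $n_0<i\le N$. Given $\mathcal G=\sigma(\mathcal F_{n_0},m,P)$, these variables are i.i.d., with some mean $y$. Lemma 4.2(c) shows that $E|y|=O(\eta\varepsilon)$.

Since $\pi_m$ is $\mathcal G$-measurable, lemma 4.2(b) gives $E|\sum(Y_i-y)|\le6\sigma$. The Marcinkiewicz–Zygmund inequality [13] states that $E(\sum Z_i^2)^{1/2}\le C\,E|\sum Z_i|$ for independent centred variables. Applied given $\mathcal G$, it yields

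$$E\Big(\sum Y_i^2\Big)^{1/2}\le6C\sigma+\sqrt N\,E|y|=O(\eta\sqrt k).\tag{7}$$

Let $\omega(t)=\min(t^2,|t|)$ and $\Omega=\sum\omega(Y_i)$. We use the elementary inequalities
$$\omega(t+t')\le2\omega(t)+2\omega(t'),\qquad\omega(t)\le10\log\cosh(t/2).$$
Equation (4) remains true with $(\nu_j+\mu)/2$ in place of $\nu_j$ and $1/M$ in place of $\pi_j$. Hence the variable
$$T=S/2+\sum\log\cosh(\xi(X_i)/2)-\Lambda_N-k$$
satisfies $Ee^T\le1$. Moreover
$$\Omega\le2N\varepsilon^2+20\,(T+k+\Lambda_N-S/2)\le22k+20\,(T_++|\Lambda_N|+|S-k|).$$
By lemma 4.2, $E(\Omega-22k)_+=O(\eta k)$. Also $\min(\Omega,22k)\le(22k\sum Y_i^2)^{1/2}$, so (7) gives $E\Omega=O(\eta k)$. Consequently the variable

$$Z=\nu_m[\omega(\xi-\varepsilon)]+\big|\nu_m[\xi]-\varepsilon\big|$$

has mean $O(\eta\varepsilon)$.

Let $A=\{x:\xi(x)<-1\}$. Then $\nu_m(A)\le Z$, and

$$\mu(A)=\nu_m\big[1-e^{-\xi}\mathbf 1_{A^c}\big]\ge\nu_m[\xi-\omega(\xi)]\ge\varepsilon-2\varepsilon^2-2Z.$$

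We now pass from time $n_0$ to time $n$. We have $Ep_{n,m}(A)=E\nu_m(A)$, and $(\sqrt{p_n(A)}-\sqrt{\mu(A)})^2\le\mathcal K(p_n,\mu)$. The three variables $Z$, $p_{n,m}(A)$ and $\mathcal K(p_n,\mu)$ all have mean $O(\eta\varepsilon)$. By Markov's inequality, they are below any fixed multiple of $\varepsilon$ with probability $1-O(\eta)$.

The lemma follows, because $(1-r)_+^2\ge1-2r$ implies $\beta_{n,m}\ge p_n(A)-2p_{n,m}(A)$. □

Let $n_0\le n\le N-2$, and let $z$ be any number with $z\ge H(m\mid\mathcal F_n)$. We apply lemma 5.1 given $\mathcal F_n$, with
$$\beta=(1-\gamma)\varepsilon,\qquad G=\{j:\beta_{n,j}\ge\beta\},\qquad\lambda=2e^z.$$
The variable $1+z+\log w_n(m)$ has mean at least $1$ and never exceeds $1+z$. Taking expectations, we get

$$h_n-h_{n+1}\ge\frac{\beta^2}2e^{-z}\big(1-(1+z)\,O(\eta)-e^{-z}\big).\tag{8}$$

For $i\ge n_0$ we have $h_i\le h_{N-1}+\sigma/N\le\varepsilon'$, where $\varepsilon'=\varepsilon+\sigma/N\sim\varepsilon$. So (2) gives $H(m\mid\mathcal F_n)\le s+(N-n)\varepsilon'$.

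Put $s'=\max(s,\frac12\log k)$. For $2\le N-n\le(\log k)/\varepsilon$, we use (8) with $z=s'+(N-n)\varepsilon'$. In this range $n\sim N$ and $\frac12\log k\le z=O(\log k)$, so the last factor in (8) tends to one. Summing in (3),

$$\Delta\ge(1-o(1))\,N\,\frac{\beta^2}2\,\frac{e^{-s'}}\varepsilon=(1-o(1))(1-\gamma)^2\,\frac k2\,e^{-s'}.$$

As $\Delta\le1+\log k$, this forces $s'=s$ for large $k$. Since $s+be^{-s}\ge1+\log b$ for any $b>0$,
$$D=s+\Delta\ge1+\log(k/2)+2\log(1-\gamma)-o(1).$$
Letting $\gamma\to0$ and using lemma 4.1, we obtain the following bound.

**Proposition 6.1.** $V_{\rm ind}\le k-\log(k/2)-1+o(1)$.

## 7. The upper bound for exchangeable samples

We begin with a calculation for models that survive independently of each other.

**Lemma 7.1.** *Let $A_j$ be finitely many independent events with probabilities $\rho_j<1$. Let $y_0$ and the $y_j$ be positive numbers, and let $W=\max(y_0,\max_jy_j\mathbf 1_{A_j})$. Then*
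$$\exp(1+E\log W)\le e\,y_0+\sum_j\frac{y_j\rho_j}{1-\rho_j}.$$

*Proof.* Discard the values $y_j\le y_0$, and insert the others in increasing order. Inserting $(y,\rho)$ changes $v=E\log W$ into $v+\rho x$, where $x=\log y-v\ge0$. So $e^{1+v}$ increases by
$$ye^{1-x}(e^{\rho x}-1)\le y\rho\,xe^{1-(1-\rho)x}\le\frac{y\rho}{1-\rho}.\qquad\square$$

Consider now an exchangeable joint distribution. We may assume that $D\le1$. Fix a small $a>0$ and take $\eta=a$, so that $\sigma\le2/a$. In this section the constants in $O(\cdot)$ are absolute, and $o(1)$ is meant for fixed $a$. By lemma 4.2(b), it is enough to prove that

$$E\log u_N(m)\le-1+O\big(a\log\tfrac1a\big)+o(1).\tag{9}$$

**Flat models.** Let $V=a^{-8}$. We call $j$ *flat* if
$$\nu_j\big[\min(1,(\xi_j-b_j)^2)\big]\le V/N$$
for some real number $b_j$. For a flat $j$ we put
$$B_j=\{|\xi_j-b_j|\le1\},\qquad\alpha_j=-\log\mu(B_j),\qquad\nu_j'=\mu(\cdot\mid B_j).$$
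We call it *slow* if $\alpha_j<\varepsilon/4$, and *fast* otherwise. All these objects depend on $\mathcal F_{n_0}$ only.

Since $|e^{t/2}-1|\le|t|$ on $[-1,1]$, the Euclidean distance from $\sqrt{\nu_j}$ to $\sqrt{e^{b_j}\mu}\,\mathbf 1_{B_j}$ is at most $\sqrt{V/N}$. Normalising the second vector at most doubles this distance, so

$$\big\|\sqrt{\nu_j}-\sqrt{\nu_j'}\big\|_2^2\le4V/N.\tag{10}$$

Let $L=\lceil4\varepsilon^{-1}\log\frac1a\rceil$ and $n_1=N-L$. Then $L\to\infty$ and $L/N\to0$. For a flat $j$, let $A_j$ be the event that the last $L$ observations lie in $B_j$, and let $y_j=u_{n_1}(j)e^{L\alpha_j}$.

If $|\Lambda_{n_1}|\le a^{-2}$, let $\mathcal J$ be the set of flat indices such that
$$\pi_j\le e^{-k/2},\qquad\alpha_j\le3\varepsilon/a,\qquad a\le y_j\le1/a.$$
Otherwise let $\mathcal J$ be empty. This set is $\mathcal F_{n_1}$-measurable. Finally, put
$$W=\max\Big(a,\ \max_{j\in\mathcal J}y_j\mathbf 1_{A_j}\Big).$$

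Let $\tilde{\mathbb P}$ be the sample distribution that agrees with $\mathbb P$ on $\mathcal F_{n_1}$ and then draws the last $L$ observations from $\mu^{\otimes L}$.

**Lemma 7.2.** $E\log u_N(m)\le\tilde E\log W+O(a\log\frac1a)+o(1)$.

*Proof.* By lemma 4.2(a), the Kullback divergence between the two sample distributions is at most $L\sigma/N=o(1)$. So their total variation distance tends to zero, and their log-likelihood ratio $\Lambda_N-\Lambda_{n_1}$ tends to zero in probability. We show that $u_N(m)\le(1+a)W$ outside an event of probability $O(a)+o(1)$.

We have $E\,\mathcal K(\nu_m,\mu)=ES/(N-n_0)$. By lemma 4.2 and Markov's inequality, we may therefore assume that
$$|\Lambda_{n_1}|\le a^{-2},\quad|\Lambda_N|\le a^{-2},\quad\pi_m\le e^{-k/2},\quad\mathcal K(\nu_m,\mu)\le\varepsilon/a.$$

For the indices that are not flat we use Esseen's inequality [6]: a sum of $n$ i.i.d. variables $Z_i$ falls in a given unit interval with probability at most $C\,(n\,E\min(1,(Z_1-Z_2)^2))^{-1/2}$. For $S_N(j)$ under $\nu_j^{\otimes(N-n_0)}$, this bound is $O(V^{-1/2})=O(a^4)$.

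The event $\{ae^i<u_N(j)\le ae^{i+1},\ |\Lambda_N|\le a^{-2}\}$ confines $S_N(j)$ to an $\mathcal F_{n_0}$-measurable interval of length $O(a^{-2})$. By (4), its conditional probability is $O(ae^{-i}\pi_j)$. Summing over $i\ge0$ and over $j$, we may assume that $u_N(j)\le a\le W$ for every $j$ that is not flat.

For the flat indices, (10) and the subadditivity of the squared Hellinger distance give

$$\tilde E\sum_{j\text{ flat}}\big|u_N(j)e^{\Lambda_N-\Lambda_{n_1}}-y_j\mathbf 1_{A_j}\big|=E\sum_{j\text{ flat}}u_{n_1}(j)\,\big\|\nu_j^{\otimes L}-\nu_j'^{\otimes L}\big\|_1\le4\sqrt{VL/N}=o(1).$$

Also $\tilde E\sum_{j\text{ flat}}y_j\mathbf 1_{A_j}\le1$, so we may assume that $y_j\mathbf 1_{A_j}\le1/a$ for all flat $j$. If $m$ is flat, then
$$2(1-e^{-\alpha_m/2})=\big\|\sqrt{\nu_m'}-\sqrt\mu\big\|_2^2\le8V/N+2\varepsilon/a,$$
so that $\alpha_m\le3\varepsilon/a$ eventually. It follows that $y_m\mathbf 1_{A_m}\le W$. Since $W\ge a$, the announced inequality holds.

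On the exceptional event we use $\log(u_N(m)/W)\le2\log\frac1a+a\,u_N(m)$, together with $Eu_N(m)\le1$. Finally $|\log W|\le\log\frac1a$, so $E\log W=\tilde E\log W+o(1)$. □

A slow model can enter $\mathcal J$ only through upward jumps of its likelihood, and it needs exactly the right number of them. This costs a factor $e$. The argument is Lubell's antichain argument [12]. Bounds of this kind with the constant $1/e$ appear in Fox, Kwan and Sauermann [9].

**Lemma 7.3.** $\displaystyle e\,E\sum_{j\in\mathcal J\text{ slow}}u_{n_1}(j)\le E\sum_{j\text{ slow}}\pi_j+o(1)$.

*Proof.* If $j\in\mathcal J$ is slow, then $a^3\le u_{n_1}(j)\le1/a$. Hence $S_{n_1}(j)$ lies in the interval $I_j$ of length $4a^{-2}$ centred at $\log(1/\pi_j)\ge k/2$. By (4), it suffices to show that this has probability at most $1/e+o(1)$ under $\nu_j^{\otimes(n_1-n_0)}$, uniformly in $j$.

Put $\zeta=\xi_j-b_j$ and $t=1+4a^{-2}$. Call an observation low if $\zeta\le1$, high if $\zeta>t$, and medium otherwise. Let $J$ be the number of high observations.

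*The case $J\ge1$.* Condition on the medium observations, and let $n'$ be the number of the others. Then $J$ is binomial, with success probability at most $2V/N$. We can generate $S_{n_1}(j)$ from two independent lists, one of high values and one of low values, both independent of $J$. We use the first $J$ high values and the first $n'-J$ low ones.

Increasing $J$ by one increases the sum by more than the length of $I_j$. So, given the lists, at most one value of $J$ puts the sum in $I_j$. By Poisson approximation,
$$\Pr\big(S_{n_1}(j)\in I_j,\ J\ge1\big)\le\sup_{\lambda>0,\,i\ge1}\frac{\lambda^ie^{-\lambda}}{i!}+\frac{4V^2}N=\frac1e+o(1).$$

*The case $J=0$.* Let $\bar\zeta=\zeta\mathbf 1_{B_j}$. We have
$$e^{-\alpha_j}=e^{-b_j}\nu_j[e^{-\zeta}\mathbf 1_{B_j}]\le e^{-b_j}\big(1-\nu_j[\bar\zeta]+V/N\big),$$
so $b_j+\nu_j[\bar\zeta]\le\alpha_j+V/N$. The sum $\sum_i(b_j+\bar\zeta(X_i))$ therefore has mean at most $k/4+V$, and variance at most $V$.

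When $J=0$, the variable $S_{n_1}(j)$ exceeds this sum by at most $t$ times the number of observations outside $B_j$. That number has mean at most $V$. Hence $\Pr(S_{n_1}(j)\in I_j,\ J=0)=o(1)$. □

It remains to bound $\tilde E\log W$. We work given $\mathcal F_{n_1}$, and we replace the last $L$ observations by a Poisson number of them, with mean $L'=L-L^{2/3}$. With probability $1-o(1)$ this only removes observations, which cannot decrease $W$. The probability of $A_j$ becomes
$$\rho_j=\exp\big(-L'(1-e^{-\alpha_j})\big)=(1+o(1))\,e^{-L\alpha_j},$$
uniformly on $\mathcal J$. So $y_j\rho_j=(1+o(1))\,u_{n_1}(j)$, and $\rho_j\le a+o(1)$ for the fast indices.

The numbers of occurrences of the letters are now independent, and each $A_j$ is a decreasing event in these numbers. Let $W_0$ be defined as $W$, but with the slow indices only. Harris's inequality [10] states that increasing events in independent variables are positively correlated. It gives
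$$\Pr(W\le t)\ge\Pr(W_0\le t)\prod_{j\in\mathcal J\text{ fast},\ y_j>t}(1-\rho_j).$$

Thus the mean of $\log W$ can only increase if we make the fast events independent of each other and of $W_0$. We then apply lemma 7.1 given $W_0$, followed by Jensen's inequality:

$$1+\tilde E\log W\le\log\Big(ea+e\,E\sum_{j\in\mathcal J\text{ slow}}u_{n_1}(j)+\frac1{1-a}\,E\sum_{j\text{ fast}}u_{n_1}(j)\Big)+o(1).$$

By lemma 7.3 and (4), the argument of the logarithm is at most $ea+1/(1-a)+o(1)$. With lemma 7.2, this proves (9). Letting $a\to0$, we get $D\ge s\ge1-o(1)$, and lemma 4.1 gives the following bound.

**Proposition 7.1.** $V_{\rm ex}\le k-1+o(1)$.

Theorem 2.1 now follows from theorem 2.2 and propositions 3.1, 6.1 and 7.1.

## 8. Conclusion

Under exchangeability, Catoni's penalties are optimal to within one unit: any attainable family is at least $\log\frac1{\pi(j)}-1$ for some probability distribution $\pi$. Under independence, estimation is cheaper than coding by $\log\log M+1-\log2+o(1)$.

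The second result can also be read as an information inequality. Let $m$ take $M$ values, and let the observations, on a finite alphabet, be i.i.d. given $m$. In the regime of theorem 2.1,
$$N\,I(m;X_N\mid X_1^{N-1})\le\log\frac{2M}{e\log M}+o(1),$$
and this bound is sharp. It limits how abruptly learning can stop, a question met in the study of all-or-nothing transitions [14].

Our upper bounds come from the minimax theorem, and they do not provide a fast algorithm. Finding a simple estimator that gains the term $\log\log M$ remains open. So does the case of unequal penalties for independent samples, where theorem 2.1 suggests that Kraft's sum should be replaced by $\sum_je^{-c_j}/c_j$, with critical value $e/2$ for large penalties.

## References

[1] J.-Y. Audibert, Fast learning rates in statistical inference through aggregation, *Ann. Statist.*, vol 37, 2009.

[2] T. Austin, Multi-variate correlation and mixtures of product measures, *Kybernetika*, vol 56, 2020.

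[3] A. R. Barron, Are Bayes rules consistent in information?, in *Open Problems in Communication and Computation*, Springer, 1987.

[4] O. Catoni, The mixture approach to universal model selection, report LIENS-97-22, Ecole Normale Supérieure, 1997.

[5] S. Compton, G. Lugosi, J. Mourtada, J. Qian and N. Zhivotovskiy, Ratio covers of convex sets and optimal mixture density estimation, arXiv:2602.16142, 2026.

[6] C.-G. Esseen, On the concentration function of a sum of independent random variables, *Z. Wahrsch. Verw. Gebiete*, vol 9, 1968.

[7] K. Fan, Minimax theorems, *Proc. Nat. Acad. Sci. USA*, vol 39, 1953.

[8] Y. Fogel and M. Feder, Universal batch learning with log-loss, *Proc. IEEE Int. Symp. Inform. Theory*, 2018.

[9] J. Fox, M. Kwan and L. Sauermann, Combinatorial anti-concentration inequalities, with applications, *Math. Proc. Cambridge Philos. Soc.*, vol 171, 2021.

[10] T. E. Harris, A lower bound for the critical probability in a certain percolation process, *Proc. Cambridge Philos. Soc.*, vol 56, 1960.

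[11] G. Lecué, Lower bounds and aggregation in density estimation, *J. Mach. Learn. Res.*, vol 7, 2006.

[12] D. Lubell, A short proof of Sperner's lemma, *J. Combin. Theory*, vol 1, 1966.

[13] J. Marcinkiewicz and A. Zygmund, Sur les fonctions indépendantes, *Fund. Math.*, vol 29, 1937. For the form used here, see Y. S. Chow and H. Teicher, *Probability Theory*, Springer, section 10.3.

[14] J. Niles-Weed and I. Zadik, The all-or-nothing phenomenon in sparse tensor PCA, *Adv. Neural Inform. Process. Syst.*, vol 33, 2020.

[15] A. Shamir, How to share a secret, *Comm. ACM*, vol 22, 1979.

[16] Y. Yang and A. Barron, Information-theoretic determination of minimax rates of convergence, *Ann. Statist.*, vol 27, 1999.
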